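\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Expec}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{\bf Detection of Overlapping Local Signals:\\ The Trade-off between Amplitude and Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown number of local signals of a known shape are observed in Gaussian white noise on $\R^p$. We determine the smallest amplitude at which one of them can be detected when the others lie at distance at least $h$ from it, have total amplitude at most $M$, and are otherwise arbitrary. The answer is an explicit functional of the Fourier transform of the shape. It holds for all $h>0$ and $M\ge1$, up to a constant factor in the amplitude and a factor arbitrarily close to one in $h$. The modulus of the transform is assumed to be radial, log-convex in the squared frequency, and regularly decreasing. This covers normal, double exponential, Cauchy and Student shapes. We construct scan statistics with finite sample control of false positives. We also find a critical separation, which for the normal shape is asymptotic to $(2/\pi)(2\log M)^{1/2}$. Beyond it the other signals do not affect the first order detection threshold. At any fixed smaller fraction of it, a normal bump needs an amplitude that is a positive power of $M$.
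\end{abstract}

\section{Introduction.}

We study the detection of a weak local signal lying among other, possibly much stronger, signals of the same shape. The observations are
\begin{equation}\label{model}
dY(u)=\sum_k\xi_kf(u-t_k)\,du+dW(u),\qquad u\in\R^p,
\end{equation}
where $W$ is standard Gaussian white noise and $f$ is known. The amplitudes $\xi_k$, the centers $t_k$ and their finite number are unknown. For $p=1$ this is the continuous time model of Fang and Siegmund (2020), after a known background and a known autoregressive term have been subtracted. The aim of segmentation is to report small regions, each containing a center, with probability at most $\alpha$ of making any false report.

When $f$ is a step or a ramp, the changes outside an interval contribute only a linear function inside it. This can be removed however large those changes are. The segmentation methods of Fang, Li and Siegmund (2020), Fang and Siegmund (2020) and Fryzlewicz (2024) depend on that fact. For a general bump there is no such reduction, and the tail of one strong signal displaces the score statistic far from its center. Fang and Siegmund analyze the case of at most one bump, and they name bumps as a subject needing systematic study. A basic question for such a study is how large a signal must be, and how far from the others, before its presence can be established.

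We answer this question for the class of shapes defined in Section 2. Write $|\hat f(\omega)|=\exp\{-w(|\omega|)\}$. Suppose the other signals are at distance at least $h$ from the one of interest and have total amplitude at most $M$. For $h\ge1$ the logarithm of the smallest detectable amplitude is
\begin{equation}\label{intro}
\sup_{b\ge0}\Big[\frac2\pi\int_0^{\pi/2}\min\{w(b/\sin\theta),\log M\}\,d\theta-hb\Big],
\end{equation}
up to an additive constant and an arbitrarily small relative change in $h$. A rescaled formula holds for $h<1$. The dimension does not appear in (\ref{intro}), and the answer is the same if all amplitudes are known to be positive.

The formula leads to a critical separation,
\begin{equation}\label{H}
H(M)=\frac2\pi\int_1^\infty\frac{\min\{w(r),\log M\}}{r^2}\,dr .
\end{equation}
Suppose $H(M)\to\infty$. At a separation slightly larger than $H(M)$, a signal in $[0,T]^p$ is found at the threshold $|\xi|\,\|f\|\sim(2p\log T)^{1/2}$ that would apply if it were alone. At a slightly smaller separation the necessary amplitude grows faster than every power of $e^{H(M)}$. If $H(\infty)<\infty$, a bounded separation suffices and no bound $M$ is needed. For the normal and Cauchy shapes the critical separation is much shorter than the range over which strong neighbors disturb the score statistic. For the Cauchy shape the two are of order $\log\log M$ and $M^{1/2}$.

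Detection of a single signal is treated by Siegmund and Worsley (1995) and Arias-Castro, Donoho and Huo (2005). Schwartzman, Gavrilov and Adler (2011) control error rates for several compactly supported peaks. Schmidt-Hieber, Munk and D\"umbgen (2013) and Proksch, Werner and Munk (2018) scan with localized test functions in inverse problems, including deconvolution with polynomially decreasing transform. Our rates for shapes of finite smoothness are of that familiar type. The new phenomena concern smooth shapes.

Work on super-resolution usually restricts the density or separation of all the sources (Donoho, 1992; Cand\`es and Fernandez-Granda, 2014), or considers a small number of them (Kulaitis, Munk and Werner, 2021; He, Liu and Wang, 2026). Without noise, positive normal bumps can be recovered with no separation (Schiebinger, Robeva and Recht, 2018). Here there is noise, and the other signals may be arbitrarily numerous and close to one another. We know of no earlier determination of (\ref{intro}), or of the constant in (\ref{H}), for this problem.

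Several of our tools are classical. The duality between linear statistics and least favorable pairs is that of Donoho (1994). Polyanskiy and Wu (2019) combine it with complex analysis in other problems. The role of the untruncated logarithmic integral goes back to Paley and Wiener, Ingham (1934) and Krein; see Koosis (1988). Our elementary windows are relatives of the Dolph--Chebyshev and Kaiser--Bessel windows (Dolph, 1946; Lewitt, 1990), and convolving windows of many scales is Ingham's device. Potential theory gives sharp exponents in the related problem of extrapolating entire functions (Batenkov, Demanet and Mhaskar, 2019). The step that makes our upper and lower bounds meet is the pair of identities in Proposition 1.

Section 2 gives the basic calculations, the test at one location, and examples. Section 3 treats segmentation and the critical separation. Section 4 discusses the limits of the results.

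\section{Basic Calculations and the Test at One Location.}

Let $\hat f(\omega)=\int e^{-i\omega\cdot u}f(u)\,du$, and let $\|\cdot\|$ be the $L^2$ norm. Throughout, $f$ is real, integrable and square integrable, and $|\hat f(\omega)|=\exp\{-w(|\omega|)\}$ with $w$ finite and $w(0)=0$. We assume:
\begin{itemize}
\item[(A)] The function $x\mapsto w(x^{1/2})$ is nondecreasing and concave.
\item[(B)] For some $\beta>p/2$ and $C_0$, we have $w(\lambda r)\ge w(r)+\beta\log\lambda-C_0$ for all $r,\lambda\ge1$.
\end{itemize}
Condition (A) holds for every scale mixture of centered spherical normal densities, because a Laplace transform is log-convex. Condition (B) holds if $\liminf_{r\to\infty}rw'(r)>p/2$. The class contains the normal, Cauchy and Student densities in every dimension. For $p=1$ it also contains the double exponential, one-sided exponential and logistic densities. It is closed under convolution.

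Fix $\alpha\in(0,1/2)$ and $\eta\in(0,1)$. The letter $C$ denotes constants, at least one, that depend only on $f$, $\alpha$ and $\eta$. For $h>0$ and $1\le M\le\infty$ put
\[
\ell=\min(h,1),\qquad A=\log(M\ell^{-p/2}),\qquad w_A=\min(w,A).
\]
Let $V(0)=0$, and for $b>0$ let
\begin{equation}\label{V}
\begin{split}
V(b)&=\frac2\pi\int_0^{\pi/2}w_A(b/\sin\theta)\,d\theta
=\frac b\pi\int_{-\infty}^\infty\frac{w_A(\sqrt{x^2+b^2})}{x^2+b^2}\,dx\\
&=\frac{2b}\pi\int_b^\infty\frac{w_A(r)}{r\sqrt{r^2-b^2}}\,dr .
\end{split}
\end{equation}
The amplitude that governs detection is $\Xi$, defined by
\begin{equation}\label{Xi}
\Gamma=\Gamma(h,M)=\sup_{b\ge0}\{V(b)-hb\},\qquad
\Xi=\Xi(h,M)=\ell^{p/2}e^{\Gamma}.
\end{equation}
Since $\Gamma\le A$, we have $\Xi\le M$. By monotone convergence, $\Xi(h,M)$ increases to $\Xi(h,\infty)$ as $M\to\infty$.

We first decompose $w_A$ into the elementary profiles
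\[
k(c,r)=c-\sqrt{(c^2-r^2)^+},\qquad c>0,\ r\ge0 .
\]

\medskip\noindent
{\bf Proposition 1.} {\sl Let $M<\infty$. There is a nonatomic measure $\nu$ on $(0,\infty)$, with bounded support, such that
\begin{equation}\label{rep}
w_A(r)=\int k(c,r)\,\nu(dc),\qquad V(b)=\int\min(b,c)\,\nu(dc).
\end{equation}
For every $b>0$,
\begin{equation}\label{mom}
\int_0^bc\,\nu(dc)+\frac{b^2}2\int_b^\infty c^{-1}\nu(dc)\le w(b).
\end{equation}
There is $b_*\ge0$ with $\nu(b_*,\infty)\le h$ and}
\begin{equation}\label{bstar}
\Gamma=V(b_*)-hb_*=\int_0^{b_*}c\,\nu(dc)\le w(b_*).
\end{equation}

\noindent{\sl Proof.} The function $w_A(x^{1/2})$ is continuous, concave, zero at zero and eventually constant. Hence $w_A(r)=\int\min(r^2,s^2)\,m(ds)$ for a positive measure $m$ of bounded support. For $0\le r\le s$,
\[
\frac4\pi\int_r^s\frac{c\sqrt{c^2-r^2}}{\sqrt{s^2-c^2}}\,dc=s^2-r^2 .
\]
It follows that, for all $r\ge0$,
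\[
\min(r^2,s^2)=\frac4\pi\int_0^sk(c,r)\frac{c\,dc}{\sqrt{s^2-c^2}} .
\]
Integration against $m$ gives the first identity in (\ref{rep}), with $\nu$ absolutely continuous.

For the second, put $k(c,\cdot)$ in place of $w_A$ in (\ref{V}). If $c\le b$, the result is $c$. If $c>b$, use the elementary integral
\[
\frac b\pi\int_{-a}^a\frac{\sqrt{a^2-x^2}}{x^2+b^2}\,dx=\sqrt{a^2+b^2}-b
\]
with $a^2=c^2-b^2$. The result is $c-(c-b)=b$.

Inequality (\ref{mom}) holds because $k(c,b)=c$ for $c\le b$ and $k(c,b)\ge b^2/(2c)$ for $c>b$. Finally, $V$ is concave with derivative $\nu(b,\infty)$. If $\nu(0,\infty)>h$, choose $b_*$ with $\nu(b_*,\infty)=h$; otherwise take $b_*=0$. Then $b_*$ maximizes $V(b)-hb$, and (\ref{bstar}) follows from (\ref{rep}) and (\ref{mom}). \qed

\medskip
The next result says that the profile $k(c,\cdot)$ can be imposed on the logarithm of a Fourier transform at the cost of about one unit of spatial radius. We write $|\nu_1|$ for the mass of a measure $\nu_1$.

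\medskip\noindent
{\bf Proposition 2.} {\sl There is $C_1=C_1(p,\eta)$ with the following property. Let $b_0>0$, and let $\nu_1$ be a finite measure with bounded support in $[b_0,\infty)$. Then there is a continuous radial probability density $\psi_0$ on $\R^p$ that vanishes for
\[
|s|\ge(1+\eta)^2|\nu_1|+C_1/b_0
\]
and whose transform $\hat\psi_0(\omega)=F(|\omega|)$ satisfies
\begin{equation}\label{Fup}
0\le F(r)\le C_1(1+r/b_0)^{-2p-2}\exp\Big\{-\int k(c,r)\,\nu_1(dc)\Big\}.
\end{equation}
On $[0,b_0/2]$ the function $F$ is positive and}
\begin{equation}\label{Flip}
|F'/F|\le\frac{C_1}{b_0}\Big\{1+b_0^2\int c^{-1}\nu_1(dc)\Big\}.
\end{equation}

\noindent{\sl Proof.} Let $(U_0,U)\in\R\times\R^p$ be uniform on the unit sphere, and let $S(x)=\Expec e^{xU_0}$. The function $S$ is even and entire. By rotation invariance and analytic continuation,
\[
\Expec\exp\{\tau(bU_0-i\omega\cdot U)\}=S\big(\tau\sqrt{b^2-|\omega|^2}\big).
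\]
Thus $D(r)=S(\tau\sqrt{b^2-r^2})/S(\tau b)$ is the transform of a radial probability measure on the ball of radius $\tau$, namely the law of $\tau U$ after exponential tilting.

On the imaginary axis $|S|\le1$. On the real axis $\log S$ is convex and vanishes at zero. Applying these facts for $r\ge b$ and $r<b$ respectively, we get
\begin{equation}\label{D}
|D(r)|\le\exp\{-k(b,r)\,b^{-1}\log S(\tau b)\}.
\end{equation}
Also $S(x)\ge\Prob\{U_0\ge1/(1+\eta)\}\,e^{x/(1+\eta)}$ for $x\ge0$.

For $j\ge0$ put $b_j=(1+\eta)^jb_0$ and $m_j=\frac12(1+\eta)\,\nu_1[b_j,b_{j+1})$. Define $\tau_j\ge0$ by $\log S(\tau_jb_j)=m_jb_j$. Only finitely many $\tau_j$ are nonzero, and
\begin{equation}\label{tau}
\tau_j\le(1+\eta)m_j+C/b_j .
\end{equation}
Let $D_j$ be $D$ with parameters $b_j,\tau_j$. Let $\rho$ be a fixed smooth radial probability density supported in the unit ball, and set
\[
F(|\omega|)=\Big\{\hat\rho(\omega/b_0)\prod_jD_j(|\omega|)\Big\}^2 .
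\]
This is the transform of a smooth radial probability density supported in the ball of radius $2/b_0+2\sum\tau_j$. By (\ref{tau}) that radius has the stated bound.

Since $k(c,r)/c$ is nonincreasing in $c$, we have $k(c,r)\le(1+\eta)k(b_j,r)$ for $b_j\le c<b_{j+1}$. Together with (\ref{D}) and the rapid decrease of $\hat\rho$, this gives (\ref{Fup}).

For $r\le b_0/2$ all the factors are positive. The logarithmic derivative of the first is at most $C/b_0$ in absolute value. Since $|S'/S|\le1$ on the real axis, $|D_j'/D_j|\le\tau_jb_0/b_j$. Summing and using (\ref{tau}) gives (\ref{Flip}). \qed

\medskip
The converse rests on the following inequality.

\medskip\noindent
{\bf Proposition 3.} {\sl Let $F$ be an even entire function of exponential type at most $\tau$. Suppose $|F(r)|\le e^{-v(r)}$ for $r\ge0$, where $v$ is bounded and nondecreasing. Then for all real $r$ and all $b>0$,}
\[
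\log|F(r)|\le\tau b-\frac2\pi\int_0^{\pi/2}v(b/\sin\theta)\,d\theta .
\]

\noindent{\sl Proof.} The function $G(z)=F(\sqrt{z^2+b^2+r^2})$ is entire, of exponential type at most $\tau$, and bounded on the real axis. Every such function satisfies
\[
\log|G(ib)|\le\tau b+\frac b\pi\int_{-\infty}^\infty\frac{\log|G(x)|}{x^2+b^2}\,dx
\]
(Koosis, 1988, Chapter III). Here $G(ib)=F(r)$, and $\log|G(x)|\le-v(\sqrt{x^2+b^2})$ for real $x$. Substitute $x=b\cot\theta$. \qed

\subsection{The Smallest Detectable Amplitude.}

Let ${\cal N}(h,M)$ be the set of finite sums $\sum\xi_kf(\cdot-t_k)$ with all $|t_k|\ge h$ and $\sum|\xi_k|\le M$. Consider testing whether the mean in (\ref{model}) belongs to ${\cal N}(h,M)$ or to $\xi f+{\cal N}(h,M)$. Let $\xi^*(h,M)$ be the infimum of the $\xi>0$ for which some test has both error probabilities at most $\alpha$, uniformly over these sets, with $\inf\emptyset=\infty$. Define $\xi^*_+(h,M)$ in the same way, with all $\xi_k$ restricted to be nonnegative.

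\medskip\noindent
{\bf Theorem 1.} {\sl Assume (A) and (B). For all $h>0$ and $1\le M\le\infty$,}
\[
C^{-1}\,\Xi\big((1+\eta)h,M\big)\le\xi_+^*(h,M)\le\xi^*(h,M)\le C\,\Xi\big((1-\eta)h,M\big).
\]

\medskip
For a real filter $q\in L^2$ put
\[
Z(t)=\int q(u-t)\,dY(u),\qquad\phi(s)=\int q(u)f(u-s)\,du .
\]
Then $Z(t)$ is normal with mean $\sum\xi_k\phi(t_k-t)$ and variance $\|q\|^2$, and $\hat\phi=\hat q\,\overline{\hat f}$. The score statistic corresponds to $q=f/\|f\|$. We want $\phi(0)$ as large as possible subject to $|\phi|\le1/M$ outside the ball of radius $h$. The next two propositions solve this problem to the accuracy required.

\medskip\noindent
{\bf Proposition 4.} {\sl If $\Xi=\Xi(h,M)<\infty$, there are a filter $q$ and a function $\psi\ge0$, vanishing for $|s|\ge(1+4\eta)h$, such that}
\[
\|q\|\le1,\qquad\|\nabla q\|\le1/\ell,\qquad\sup|\phi-\psi|\le1/M,\qquad\psi(0)\ge1/(C\Xi).
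\]

\noindent{\sl Proof.} Suppose first that $M<\infty$. Let $b_0=C_1/(\eta\ell)$. If $h\le1$, then $hb_0$ is a constant. If $h>1$, then $b_0$ is a constant. In both cases $\min\{hb_0,w(b_0)\}\le C$.

Let $\nu_1$ be the restriction of $\nu$ to $(\max(b_*,b_0),\infty)$. Then $|\nu_1|\le h$. Using $k(c,r)\le c$ and (\ref{rep})--(\ref{bstar}), we obtain
\begin{align*}
w_A(r)-\int k(c,r)\,\nu_1(dc)&\le\Gamma+\min\{hb_0,w(b_0)\}\le\Gamma+C,\\
b_0^2\int c^{-1}\nu_1(dc)&\le\min\{hb_0,2w(b_0)\}\le C .
\end{align*}
Apply Proposition 2. The density $\psi_0$ vanishes for $|s|\ge(1+4\eta)h$, and
\begin{equation}\label{Fw}
F(r)\le C(1+r/b_0)^{-2p-2}e^{\Gamma-w_A(r)} .
\end{equation}
By (\ref{Flip}) and $F(0)=1$, we have $F\ge1/C$ on $[0,b_0/2]$. Since $F\ge0$ everywhere, Fourier inversion gives $\psi_0(0)\ge\ell^{-p}/C$.

Define a real filter $q_0$ by $\hat q_0=F\,I\{w<A\}/\overline{\hat f}$, and let $\phi_0$ be its response. Then $\hat\psi_0-\hat\phi_0=F\,I\{w\ge A\}$. By (\ref{Fw}), with $N=Ce^\Gamma\ell^{-p/2}$,
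\[
\|q_0\|\le N,\qquad\|\nabla q_0\|\le N/\ell,\qquad
\sup|\phi_0-\psi_0|\le Ce^{\Gamma-A}\ell^{-p}=N/M .
\]
Take $q=q_0/N$ and $\psi=\psi_0/N$.

For $M=\infty$, take a weak limit of these filters in the Sobolev space $H^1$, along a sequence $M\to\infty$. The norm bounds persist and the responses converge pointwise. The assertions then hold with $\psi=\phi$. \qed

\medskip\noindent
{\bf Proposition 5.} {\sl Let $M<\infty$ and $L=4h\log^2(eM)$. If $\|q\|\le1$ and $|\phi(s)|\le1/M$ for $(1-\eta)h\le|s|\le L$, then $|\phi(0)|\le C/\Xi(h,M)$.}

\medskip\noindent{\sl Proof.} We have $|\phi|\le\|f\|$ and $\int|\hat\phi|^2e^{2w}\le(2\pi)^p$. Averaging $\phi$ over the orthogonal group preserves these bounds, the assumed bound on the annulus, and the value $\phi(0)$. So we may take $\phi$ to be radial.

If $\Gamma\le w(1)$, then $\Xi\le C$ and there is nothing more to prove. Otherwise $b_*>1$, by (\ref{bstar}).

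Fix a radial function $\chi$ with $\chi(0)=1$ and $|\chi(s)|\le C\exp(-|s|^{1/2})$, whose transform is nonnegative and supported in the unit ball. (A Gevrey bump function of order less than two serves as $\hat\chi$.) Put $\zeta(s)=\phi(s)\chi(s/h)$. Then $\hat\zeta$ is the convolution of $\hat\phi$ with a probability density that is supported in $|\omega|\le1/h$ and has $L^2$ norm at most $Ch^{p/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{z1}
|\hat\zeta(\omega)|\le Ch^{p/2}\exp\{-w((|\omega|-1/h)^+)\}.
\end{equation}
The bound on $\phi$ for $|s|\le L$ and the decrease of $\chi$ for $|s|>L$ give
\begin{equation}\label{z2}
\int_{|s|\ge(1-\eta)h}|\zeta(s)|\,ds\le Ch^p/M=Ch^p\ell^{-p/2}e^{-A}.
\end{equation}

The transform of $\zeta(s)I\{|s|<(1-\eta)h\}$ is $F(|\omega|)$, where
\[
F(z)=\int_{|s|<(1-\eta)h}\zeta(s)\cos(zs_1)\,ds
\]
is even and of exponential type at most $(1-\eta)h$. By (\ref{z1}), (\ref{z2}) and $\ell\le h$,
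\[
|F(r)|\le Ch^p\ell^{-p/2}\exp\{-w_A((r-1/h)^+)\},\qquad r\ge0 .
\]
Apply Proposition 3 with $b=b_*+1/h$. Since $b/\sin\theta-1/h\ge b_*/\sin\theta$, the resulting exponent is at most
\[
(1-\eta)h(b_*+1/h)-V(b_*)\le1-\Gamma-\eta hb_* .
\]
Add back (\ref{z2}), using $A\ge V(b_*)=\Gamma+hb_*$. With $y=1+hb_*$ we get
\begin{equation}\label{z3}
\sup|\hat\zeta|\le Ch^pe^{-\eta y}/\Xi .
\end{equation}

Put $a=2\beta/(2\beta-p)>1$, and split the inversion integral for $\zeta(0)=\phi(0)$ at $|\omega|=(1+y^a)/h$. By (\ref{z3}) the low frequencies contribute at most $Cy^{ap}e^{-\eta y}/\Xi\le C/\Xi$. The high frequencies contribute at most
\[
\int_{|\omega|>y^a/h}|\hat\phi|\le C\Big(\int_{|\omega|>y^a/h}e^{-2w}\Big)^{1/2}.
\]
Now $y/h>b_*>1$ and $w(y/h)\ge\Gamma$. Condition (B) therefore gives $e^{-w(r)}\le Ce^{-\Gamma}(rh/y)^{-\beta}$ for $r\ge y/h$. The last integral is then at most
\[
Ce^{-2\Gamma}h^{-p}y^{2\beta-a(2\beta-p)}=Ce^{-2\Gamma}h^{-p}\le C/\Xi^2 ,
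\]
which completes the proof. \qed

\medskip\noindent{\sl Proof of Theorem 1.} Since $\eta$ is arbitrary, it is enough to show, with $\Xi=\Xi(h,M)$, that
\[
\xi^*((1+4\eta)h,M)\le C\Xi,\qquad\xi_+^*((1-\eta)h,M)\ge\Xi/C .
\]

For the first inequality assume $\Xi<\infty$, and use $Z(0)$ with the filter of Proposition 4. Its variance is at most one. Its mean is at most $1$ under the null hypothesis and at least $\xi\phi(0)-1$ under the alternative. If $\psi(0)\ge2/M$, then $\phi(0)\ge1/(C\Xi)$ and the inequality follows. Otherwise $M\le C\Xi$, and the score statistic gives $\xi^*\le2M+C\le C\Xi$.

For the second we may assume $M<\infty$, by monotone convergence. Let $C_2\ge1$ be the constant in Proposition 5. By that proposition and the separating hyperplane theorem, $(\Xi/C_2)f$ lies in the closed convex hull of the unit ball of $L^2$ together with the functions
\[
\pm Mf(\cdot-s),\qquad(1-\eta)h\le|s|\le L .
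\]
Hence there is $g\in{\cal N}((1-\eta)h,M)$, with centers in $|s|\le L$, such that
\begin{equation}\label{approx}
\|(\Xi/C_2)f-g\|\le2 .
\end{equation}
Write $g=g_+-g_-$ by separating the positive and negative amplitudes. For $0<\epsilon\le1/2$ and $\xi=\epsilon\Xi/C_2$, consider the two means
\begin{equation}\label{pair}
\epsilon g_+\qquad\hbox{and}\qquad\xi f+\epsilon g_- .
\end{equation}
Both have nonnegative amplitudes with sum at most $M$. Their $L^2$ distance is at most $2\epsilon$, so the two laws of $Y$ are within $\epsilon$ in total variation. No test has both errors at most $\alpha$ if $\epsilon<1-2\alpha$. \qed

\medskip\noindent
{\bf Remarks.} (i) Take $M=\infty$. If $\int_1^\infty w(r)r^{-2}dr=\infty$, then $V(b)=\infty$ for $b>0$. If the integral is finite, the last form of (\ref{V}) shows that $V(b)=o(b)$. Thus $\xi^*(h,\infty)$ is finite for every $h$ when the integral converges, and infinite for every $h$ when it diverges. This special case is a statistical form of the classical Paley--Wiener--Ingham criterion.

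(ii) For smooth shapes the lower bound needs few signals. Choose $R$ so that the part of $f$ with frequencies $|\omega|>R$ has norm at most $1/M$, and let $n=\lceil e^2LR+\log M\rceil$. By Carath\'eodory's theorem, each of the positive measures defining $g_\pm$ can be replaced by one on at most $(n+1)^p$ of its atoms with the same moments through degree $n$. For $|\omega|\le R$ and $|s|\le L$, the Taylor remainder of $e^{-i\omega\cdot s}$ is at most $(LR)^{n+1}/(n+1)!\le1/M$. So the replacement adds at most $2\|f\|+2$ to the right side of (\ref{approx}), which affects only $C$. For normal and Student shapes $R=O(\log M)$. When $h$ is at most a power of $\log M$, so is the number of signals required.

\subsection{Examples.}

\noindent
{\sl Example 1. Normal shape.} Here $w(r)=r^2/2$ in every dimension. For $b=(2A)^{1/2}\sin\theta$,
\[
V(b)=\frac{2A}\pi(\theta+\sin\theta\cos\theta),\qquad V'(b)=\frac2\pi(2A)^{1/2}\cos\theta .
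\]
Fix $0<\theta<\pi/2$ and let $M\to\infty$. By Theorem 1,
\begin{equation}\label{normal}
h=\frac2\pi(2\log M)^{1/2}\cos\theta
\quad\Longrightarrow\quad
\xi^*(h,M)=M^{(2\theta-\sin2\theta)/\pi+o(1)} .
\end{equation}
The exponent falls from one to zero as $h$ increases to $H(M)\sim(2/\pi)(2\log M)^{1/2}$. At that distance a single neighbor of amplitude $M$ still has height $M^{1-4/\pi^2+o(1)}$. The response of the score statistic is proportional to $\exp(-|s|^2/4)$. It falls to $1/M$ only at distance about $2(\log M)^{1/2}$, which is $\pi/\sqrt2\approx2.22$ times as far.

\medskip\noindent
{\sl Example 2. Cauchy and Student shapes.} For the Cauchy shape $w(r)=r$. With $b=A\sin\theta$,
\[
V(b)=\frac2\pi\{A\theta+b\log\cot(\theta/2)\},\qquad V'(b)=\frac2\pi\log\cot(\theta/2).
\]
Hence, for each fixed $h$,
\begin{equation}\label{cauchy}
\lim_{M\to\infty}\frac{\log\xi^*(h,M)}{\log M}=\frac4\pi\arctan(e^{-\pi h/2}).
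\end{equation}
The right side is the harmonic measure of two slits in a strip, as the two constants theorem would suggest.

If $f$ is proportional to $(1+|u|^2)^{-\gamma}$ with $\gamma>p/2$, then $w(r)/r\to1$. Comparing $w$ with $(1\pm\epsilon)r\pm C_\epsilon$ shows that (\ref{cauchy}) holds for every such $\gamma$. For all these shapes $H(M)\sim(2/\pi)\log\log M$, although their tails decrease only polynomially.

\medskip\noindent
{\sl Example 3. Double exponential shape.} Let $p=1$ and $f(u)=e^{-|u|}/2$. Then $w(r)=\log(1+r^2)$, and for $M=\infty$ we have $V(b)=2\log(b+\sqrt{1+b^2})$. Thus $\xi^*(h,\infty)$ is of order $h^{-3/2}$ for $h\le1$. This is the scaling for a change of slope, reflecting the corner of $f$ at its center. Fang and Siegmund mention both this shape and the normal as possibilities for ChIP-Seq peaks. By Remark (i), only the former can be localized when there is no bound on the other signals.

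\section{Segmentation.}

We now search $[0,T]^p$, $T\ge1$, for signals at unknown locations. A rule reports a collection of open balls. We call it {\sl valid} if, for every configuration with $\sum|\xi_k|\le M$, the probability that some reported ball contains no center is at most $\alpha$. A signal is {\sl $h$-isolated} if all the other centers are at distance at least $h$ from its center. It is {\sl detected} if a ball centered at it is reported. We write $\Phi$ for the standard normal distribution function.

Suppose that $\|q\|\le1$ and $\|\nabla q\|\le\lambda$, and that $\sup|\phi-\psi|\le B/M$ for a function $\psi$ vanishing on $|s|\ge h$. Let $z$ be the upper $\alpha$ quantile of $\max_{t\in[0,T]^p}|Z(t)|$ when there are no signals. The {\sl scan} based on $q$ reports the ball of radius $h$ about $t\in[0,T]^p$ whenever $|Z(t)|>z+B$.

\medskip\noindent
{\bf Proposition 6.} {\sl The scan is valid, and $z\le\{2p\log\lceil\lambda T\rceil\}^{1/2}+C$. Let $x>0$. An $h$-isolated signal with $t_k\in[0,T]^p$ and $|\xi_k|\psi(0)\ge z+2B+x$ is detected with probability at least $\Phi(x)$. If $\psi\ge0$ and all amplitudes are nonnegative, isolation is unnecessary.}

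\medskip\noindent{\sl Proof.} The mean of $Z(t)$ is within $B$ of $\sum_j\xi_j\psi(t_j-t)$. This sum vanishes if the ball about $t$ contains no center. A false report therefore requires $\max|Z-\Expec Z|>z$, which proves validity. At $t=t_k$ the sum is at least $|\xi_k|\psi(0)$ in absolute value under either hypothesis. This gives the bound on the power.

For the bound on $z$, cover $[0,T]^p$ by $\lceil\lambda T\rceil^p$ cubes of side $1/\lambda$. The standard deviation of $Z(t)-Z(s)$ is at most $\lambda|t-s|$. By Dudley's entropy bound, the centered field has a continuous version whose expected maximum on each cube is at most $C$. By the Borell--TIS inequality, its absolute maximum on a cube exceeds $C+y$ with probability at most $2e^{-y^2/2}$. (For both results see Adler and Taylor, 2007.) Now sum over the cubes. \qed

\medskip
Combining Propositions 4 and 6, with $\eta/4$ in place of $\eta$, proves the following.

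\medskip\noindent
{\bf Theorem 2.} {\sl Assume (A) and (B), and suppose $\Xi(h,M)<\infty$. There is a valid scan with balls of radius $(1+\eta)h$ that has the following property. For every configuration with $\sum|\xi_j|\le M$ and every $x>0$, a signal with $t_k\in[0,T]^p$ and
\[
|\xi_k|\ge C\,\Xi(h,M)\big[\{\log(eT/\ell)\}^{1/2}+x\big]
\]
is detected with probability at least $\Phi(x)$, provided either that it is $(1+\eta)h$-isolated or that all amplitudes are nonnegative.}

\medskip\noindent
{\bf Remarks.} (i) For positive signals the theorem makes no assumption about separation. Each sufficiently large signal is covered with high probability, however the signals overlap. To detect $K$ such signals simultaneously with probability $1-\alpha$, take $x=\{2\log(K/\alpha)\}^{1/2}$.

(ii) The amplitude $\Xi$ cannot be improved. Under the first mean in (\ref{pair}), a valid rule reports a ball contained in $\{|s|<(1-\eta)h\}$ with probability at most $\alpha$. Under the second, which has a signal of amplitude $\epsilon\Xi/C_2$ at the origin, it therefore does so with probability at most $\alpha+\epsilon$.

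\subsection{The Critical Separation.}

Theorem 2 leaves a constant factor undetermined. Beyond the separation $H(M)$ of (\ref{H}), the exact constant can be attained.

\medskip\noindent
{\bf Theorem 3.} {\sl Assume (A) and (B).

(a) Let $1\le M\le\infty$ and $(1+\eta)H(M)+C\le h<\infty$. There is a valid scan with balls of radius $h$ that has the following property. For every configuration with $\sum|\xi_j|\le M$ and every $x>0$, an $h$-isolated signal with $t_k\in[0,T]^p$ and
\[
|\xi_k|\,\|f\|\ge(1+\eta)\{(2p\log T)^{1/2}+x\}+C
\]
is detected with probability at least $\Phi(x)$.

(b) If $H(\infty)=\infty$, then as $M\to\infty$,
\[
\frac{\log\xi_+^*\big((1-\eta)H(M),M\big)}{H(M)}\to\infty .
\]

(c) Suppose there is just one signal, with $|\xi|\,\|f\|\le(1-\eta)(2p\log T)^{1/2}$ and center uniformly distributed on $[0,T]^p$. As $T\to\infty$, every valid rule makes a report with probability at most $\alpha+o(1)$.}

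\medskip\noindent{\sl Proof.} (a) Let $\epsilon>0$ be small, depending only on $f$ and $\eta$. For $M<\infty$ we construct a filter with
\begin{equation}\label{goal}
\|q-f\|\le2\epsilon,\qquad\|\nabla q\|\le C,\qquad
|\phi(s)|\le C/M\ \hbox{ for }|s|\ge(1+\eta)^2H(M)+C .
\end{equation}
The case $M=\infty$ follows by a weak limit, as in Proposition 4. We then normalize $q$, apply Proposition 6 with $\psi=\phi\,I\{|s|<h\}$, and rename $\eta$.

Choose $b_0\ge1$ with $\|\hat f\,I\{|\omega|>b_0/2\}\|\le\epsilon$, and let $A=\log M$. If $A\le w(b_0)$, then $M\le C$, and $\hat q=\hat f\,I\{|\omega|\le b_0/2\}$ satisfies (\ref{goal}). So assume $A>w(b_0)$.

Let $\nu$ represent $w_A$ as in (\ref{rep}), and apply Proposition 2 to its restriction $\nu_1$ to $[b_0,\infty)$. By (A), $w(r)\le w(1)r^2$ for $r\ge1$. Hence (\ref{V}) and (\ref{rep}) give
\[
|\nu_1|\le\frac{V(b_0)}{b_0}\le H(M)+\frac{2w(1)}\pi\int_{b_0}^\infty\Big\{\frac r{\sqrt{r^2-b_0^2}}-1\Big\}dr\le H(M)+C .
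\]
By (\ref{mom}) and (\ref{Fup}), with $C_3$ independent of $M$,
\begin{equation}\label{F3}
F(r)\le C_3(1+r/b_0)^{-2p-2}e^{-w_A(r)} .
\end{equation}
By (\ref{mom}) and (\ref{Flip}), $1/F$ is bounded and Lipschitz on $[0,b_0/2]$, uniformly in $M$. The Arzel\`a--Ascoli theorem shows that, as $M$ varies, the functions
\[
G=|\hat f|^2\,I\{|\omega|\le b_0/2\}/F
\]
form a relatively compact subset of $L^2$. Consequently there is a radius $\tau$, independent of $M$, with the following property. If the inverse transform of $G$ is set to zero outside the ball of radius $\tau$, the transform $P$ of the result satisfies $\|P-G\|\le\epsilon/C_3$. Also $\|P\|\le\|G\|\le C$.

Define $\hat q=FP\,I\{w<A\}/\overline{\hat f}$. With $G$ in place of $P$ this would equal $\hat f\,I\{|\omega|\le b_0/2\}$. So (\ref{F3}) gives $\|q-f\|\le2\epsilon$ and $\|\nabla q\|\le C$. The product $FP$ is the transform of a continuous function vanishing for $|s|\ge(1+\eta)^2|\nu_1|+C_1/b_0+\tau$. The response $\phi$ differs from that function by at most
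\[
\int_{w\ge A}|FP|\le Ce^{-A}\|P\|\le C/M .
\]
This proves (\ref{goal}).

(b) Write $H=H(M)$ and $h=(1-\eta^2)H$. For large $M$ we have $h\ge1$ and $A=\log M$. For each fixed $b\ge1$, (\ref{V}) gives
\[
\frac{V(b)}b\ge\frac2\pi\int_b^\infty\frac{w_A(r)}{r^2}\,dr\ge H-w(b).
\]
Thus $\Gamma(h,M)\ge b\{\eta^2H-w(b)\}$. By Theorem 1 the lower limit of the ratio in (b) is at least $b\eta^2$, and $b$ is arbitrary.

(c) This is a standard second moment argument (cf.\ Arias-Castro, Donoho and Huo, 2005), included for completeness. By symmetry take $\xi>0$. Put $\mu=\xi\|f\|$ and $y=(\log T)^{1/4}$. Let $X_t$ be the standardized score statistic and $\varrho$ its correlation function, which is integrable and tends to zero at infinity. The truncated likelihood ratios
\[
\Lambda_t=\exp(\mu X_t-\mu^2/2)\,I\{X_t\le\mu+y\}
\]
satisfy $\Expec_0\Lambda_t=\Phi(y)\to1$, where $\Expec_0$ refers to no signal. Moreover
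\[
\Expec_0\Lambda_s\Lambda_t\le\min\big[\exp\{\mu^2\varrho(s-t)\},\ \exp(\mu^2/2+\mu y)\big].
\]
Use the second bound on the bounded set of $s-t$ where $|\varrho|>1/4$, and the first elsewhere. The average over $s,t\in[0,T]^p$ is at most
\[
1+CT^{-p}\big\{e^{\mu^2/2+\mu y}+\mu^2e^{\mu^2/4}\big\}=1+o(1).
\]
Hence the average of the $\Lambda_t$ tends to one in $L^1$, and so does the untruncated mixture likelihood ratio. The total variation distance from the law with no signal therefore tends to zero. Under that law every report is false. \qed

\medskip\noindent
{\bf Remark.} Take $M=T^a$ with $a>0$ fixed. For normal and Student shapes, $H(M)$ is then at least a constant multiple of $\log\log T$. Theorem 3 shows that a signal of amplitude $(1+\eta)(2p\log T)^{1/2}/\|f\|$ is detected with probability tending to one at separation $(1+\eta)H(M)$. The constant in the amplitude cannot be reduced at any separation. At separation $(1-\eta)H(M)$, no fixed power of $\log T$ is a sufficient amplitude, even if the location is known.

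\section{Discussion.}

The effect of overlap is governed by the decrease of the Fourier transform of the shape. The spatial tail is a poor guide: a Cauchy bump has a much heavier tail than a normal bump, but it needs much less separation. Proposition 1 explains the form of the boundary. The attenuation required of the filter is a mixture of elementary profiles. Each unit of the profile with frequency $c$ can either be supplied, at the cost of one unit of separation, or omitted, at the cost of $c$ units of log amplitude. It is best to omit the lowest frequencies, and Proposition 5 shows that no other design does essentially better.

We have assumed that the shape, its scale, the background and the noise level are known, and we have avoided edge effects by observing on all of $\R^p$. The user must supply $M$. Remark (i) of Section 2.1 shows that some such restriction is unavoidable for uniform power when $H(\infty)=\infty$. The lower bounds concern least favorable neighbors, so a signal with only one or two neighbors may be easier to detect. Our constants $C$ have not been optimized, and below the critical separation we have not shown that the logarithmic factor in Theorem 2 is necessary.

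Shapes whose transforms have zeros, such as the triangular and rectangular bumps, are outside our assumptions. For these two the response of the score statistic has bounded support, so the difficulty arises only at separations comparable to the width of the bump. Finding the boundary there, and allowing each bump its own unknown scale, are natural next problems.

\end{document}
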